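\documentclass[11pt,a4paper,fleqn,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,lmodern}
\newcommand{\sneg}{\mathord{\sim}}
\newcommand{\BPDL}{\mathbf{BPDL}}
\newcommand{\PDL}{\mathbf{PDL}}
\newcommand{\EXP}{\mathit{EXPTIME}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spl}{\mathsf{sp}}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}

\title{\bf Belnapian dynamic logic with G\"odel semantics over every closed set of degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{small}
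\paragraph{Abstract.} Sedl\'ar proved that $\BPDL$, propositional dynamic logic with Belnap's four truth values, is decidable. We let support for truth and support for falsity take degrees in a closed set $V$ with $\{0,1\}\subseteq V\subseteq[0,1]$, using G\"odel semantics and finitely many order-based connectives. $\BPDL$ arises from $V=\{0,1\}$. We prove that satisfiability and validity are $\EXP$-complete over every fixed $V$, and over every fixed non-empty class of such sets. The exponential algorithm depends non-constructively on the class. We also give a single algorithm that turns any formula into a first-order condition on $V$ and its perfect kernel, describing exactly the sets over which the formula is satisfiable.
\end{small}

\section{Introduction}
Propositional dynamic logic $\PDL$ describes what regular programs do to states \cite{FL,HKT}. In Sedl\'ar's $\BPDL$ \cite{Sed16}, which builds on the modal logic $\mathbf{BK}$ of Odintsov and Wansing \cite{OW}, a state is a body of information in the sense of Belnap and Dunn \cite{Belnap,Dunn}. It may support the truth of a formula and, independently, its falsity. Sedl\'ar showed that $\BPDL$ is decidable and has a weakly complete axiomatisation, and he asked for its complexity.

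Support often comes in degrees. The usual way to represent this is to replace the four values $\{0,1\}^2$ by the bilattice $V^2$, where $V$ is a set of degrees \cite{Ginsberg,Fitting}. Natural choices of $V$ include finite sets, the unit interval and convergent sequences such as $\{0\}\cup\{1/i\mid i\ge1\}$. We take $V$ to be closed in $[0,1]$, so that it contains the suprema and infima that the modalities require. The choice of $V$ affects the laws of programs. Over some sets, a program that can make a conflict arbitrarily small can also remove it, and over others this fails. There is even a formula that is satisfiable exactly when $V$ is uncountable. The finite model property is lost in general, so the filtration argument of \cite{Sed16} does not apply.

This article shows that decidability survives every choice of $V$. We introduce a logic $\BPDL(\K)$ for each class $\K$ of closed sets of degrees (Sections \ref{sec:values} and \ref{sec:logic}). It uses G\"odel semantics and allows finitely many order-based connectives and truth constants, converse programs, and either crisp or graded transitions. Our main result is that $\BPDL(\K)$ is $\EXP$-complete for every fixed non-empty $\K$ (Section \ref{sec:complexity}). Neither $\K$ nor its members need be homogeneous or effectively given. We represent models by labelled trees (Section \ref{sec:certificates}) and show that finitely many obstructions determine which regular trees can be filled in with actual degrees (Sections \ref{sec:patterns} and \ref{sec:complexity}). We prove that these obstructions exist, but we do not compute them from $\K$. Our second result is uniform: the class of sets over which a formula is satisfiable is effectively first-order definable in the real order with predicates for the set and its perfect kernel (Section \ref{sec:correspondence}). We do not extend the axiomatisation of \cite{Sed16}.

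Many-valued dynamic logics are known to be decidable over finite {\L}ukasiewicz chains \cite{Teheux}, where $\EXP$-completeness has also been established \cite{Sed21}, and, without tests, over finite FL-algebras \cite{Sed20}; see also \cite{HP}. For $\BPDL$ itself, an exponential bound follows from the familiar elimination of strong negation by fresh atoms, and we claim no novelty for that case. Over $[0,1]$, decision procedures exist for paraconsistent G\"odel modal logic \cite{BFK}, G\"odel description logics \cite{BDP} and G\"odel temporal logic \cite{ADFM}. The closest work on other infinite sets is by Caicedo, Metcalfe, Rodr\'iguez and Rogger \cite{CMRR}. They prove decidability of order-based modal logics, without program operators, under a local homogeneity assumption on the degrees. Logics of equivalence relations over closed sets of degrees are treated in \cite{CMRT}. We know of no published decidability result that covers all closed sets for the logic of all frames, even in the basic modal language.

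Our method has three sources. Trees labelled by order types of degrees are used in \cite{BDP}. The strategy of finding an automaton condition that is necessary for all trees and sufficient for regular ones comes from work on constraints over the integers \cite{DD,LOS,DQ}. There the condition is written down explicitly, whereas we obtain it from a well-quasi-order. Finally, we use a theorem of Beckmann, Goldstern and Preining \cite{BGP}, who applied well-quasi-orders to count first-order G\"odel logics.

\section{Graded Belnapian truth values}\label{sec:values}
This section introduces the truth values and the one structural fact about them that we need. A number $n\geq 1$ is fixed throughout.

\begin{definition}
A \emph{scale} is a closed set $V\subseteq[0,1]$ with distinguished elements $0=c_0<c_1<\dots<c_n=1$, called \emph{constants}. A \emph{truth value} over $V$ is a pair $(u,u')\in V^2$, consisting of a degree of truth and a degree of falsity.
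\end{definition}

The following notion is adapted from \cite{CMRR}. An \emph{order-based operation} is given by a finite table that inspects how the entries of $(u_1,\dots,u_j,c_0,\dots,c_n)$ are ordered and returns one of these entries. It makes sense in any linear order with constants $c_0<\dots<c_n$, of which $c_0$ is the least element and $c_n$ the greatest. It commutes with strictly increasing maps that preserve the constants. Examples are $\min$, $\max$ and
\[
u\Rightarrow v=\begin{cases}1&\text{if }u\le v\\ v&\text{otherwise,}\end{cases}
\qquad\qquad
\triangle u=\begin{cases}1&\text{if }u=1\\ 0&\text{otherwise.}\end{cases}
\]
We fix a finite set of connectives. Each $j$-ary connective acts on truth values by a pair of $2j$-ary order-based operations. The set is assumed to contain the following:
\begin{align*}
\bot&=(0,1), & (u,u')\land(v,v')&=(\min(u,v),\max(u',v')),\\
\sneg(u,u')&=(u',u), & (u,u')\lor(v,v')&=(\max(u,v),\min(u',v')),\\
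\Delta(u,u')&=(\triangle u,\triangle u'), & (u,u')\to(v,v')&=(u\Rightarrow v,\min(u,v')).
\end{align*}
Over $\{0,1\}$, the connective $\Delta$ is the identity and the others are those of $\mathbf{BK}$. One may add, for instance, the bilattice connectives $\otimes$ and $\oplus$ or the truth constants $(c_i,c_j)$.

An \emph{embedding} between sets of reals is a strictly increasing continuous map. A sequence $q_0,q_1,\dots$ in a quasi-order is \emph{bad} if there are no $i<j$ with $q_i\le q_j$. A \emph{well-quasi-order} (wqo) is a quasi-order without infinite bad sequences. Finite products of wqos are wqos. Every subset $X$ of a wqo has a finite subset $X_0$ such that each member of $X$ lies above a member of $X_0$.

\begin{theorem}\label{thm:bgp}
The countable closed subsets of $\RR$ are well-quasi-ordered by embeddability.
\end{theorem}
\begin{proof}
See \cite{BGP}, Corollary 23 in the arXiv version.
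\end{proof}

\begin{lemma}[Shifting Lemma]\label{lem:shift}
Let $V$ be a scale and let $u<v$ be reals. There is $u'\in(u,v)$ such that, for every $\eps>0$, some embedding $h:V\to V$ is the identity outside $(u,v)$ and maps $V\cap(u',v)$ into $(v-\eps,v)$. The mirror image of this statement holds as well.
\end{lemma}
\begin{proof}
This is derived from Theorem \ref{thm:bgp} in Appendix \ref{app:shift}.
\end{proof}

\section{$\BPDL(\K)$}\label{sec:logic}
Programs and formulas are generated by
\begin{align*}
\alpha&::= a\mid \bar a\mid \alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*\mid\phi?\\
\phi&::= p\mid \circ(\phi,\dots,\phi)\mid[\alpha]\phi\mid\langle\alpha\rangle\phi,
\end{align*}
where $a$ is an atomic program, $\bar a$ is its converse, $p$ is an atom and $\circ$ is a connective. The programs $a$ and $\bar a$ are called \emph{steps}. We write $\neg\phi$ for $\phi\to\bot$ and define $\top$ and $\leftrightarrow$ as usual.

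A \emph{signed formula} has the form $\phi^+$ or $\phi^-$. We divide the signed modal formulas into \emph{existential} and \emph{universal} ones by writing
\begin{align*}
\exists_\alpha\phi^+&=(\langle\alpha\rangle\phi)^+, & \forall_\alpha\phi^+&=([\alpha]\phi)^+,\\
\exists_\alpha\phi^-&=([\alpha]\phi)^-, & \forall_\alpha\phi^-&=(\langle\alpha\rangle\phi)^-.
\end{align*}

\begin{definition}
A \emph{model} over a scale $V$ consists of a non-empty set $S$, a map $R_a:S^2\to V$ for each atomic program $a$, and maps $|p^+|,|p^-|:S\to V$ for each atom $p$. It is \emph{crisp} if all $R_a$ take values in $\{0,1\}$. Connectives act statewise on the pairs $(|\phi^+|(x),|\phi^-|(x))$. For a signed formula $\xi$,
\begin{align*}
|\exists_\alpha\xi|(x)&=\sup\nolimits_y\min(R_\alpha(x,y),|\xi|(y)),\\
|\forall_\alpha\xi|(x)&=\inf\nolimits_y\,(R_\alpha(x,y)\Rightarrow|\xi|(y)).
\end{align*}
Here $R_{\bar a}(x,y)=R_a(y,x)$, $R_{\alpha\cup\beta}=\max(R_\alpha,R_\beta)$ and
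\[
R_{\alpha;\beta}(x,z)=\sup\nolimits_y\min(R_\alpha(x,y),R_\beta(y,z)).
\]
Moreover, $R_{\alpha^*}=\sup_{i\ge0}R_{\alpha^i}$, where $R_{\alpha^0}$ is the crisp identity relation, and $R_{\phi?}(x,y)$ is $|\phi^+|(x)$ if $x=y$ and $0$ otherwise.

A formula $\phi$ is \emph{satisfiable} (\emph{valid}) over a class $\K$ of scales if $|\phi^+|(x)=1$ for some (every) state $x$ of some (every) model over a member of $\K$. The set of valid formulas is $\BPDL(\K)$. Each of these notions has a \emph{crisp} version, in which only crisp models are admitted.
\end{definition}

The crisp models over $\{0,1\}$ are the standard models of \cite{Sed16}, and they evaluate the formulas of that article in the same way. Tests remain graded in crisp models, and they can simulate graded transitions.

\begin{lemma}\label{lem:crisp}
From $\phi$ one can compute in polynomial time a formula $\phi'$ such that, for every scale $V$, $\phi$ is satisfiable over $V$ iff $\phi'$ is satisfiable in a crisp model over $V$.
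\end{lemma}
\begin{proof}
Take fresh atoms $p_a$. Replace $a$ by $a;p_a?;a$ and $\bar a$ by $\bar a;p_a?;\bar a$. A crisp model of $\phi'$ gives a model of $\phi$ if we reinterpret $a$ by $R_{a;p_a?;a}$. Conversely, take a model of $\phi$. For all states $x,y$ and each $a$, add a new state at which $p_a^+$ has degree $R_a(x,y)$. Give it one crisp $a$-edge from $x$ and one to $y$, and discard the old edges. From an old state, a translated step leads only to old states, with the original degrees. By induction, translated formulas have the original values at old states.
\end{proof}

A program $\alpha$ is a regular expression over steps and tests. In a crisp model, an \emph{$\alpha$-path} is a word of its language together with a matching sequence of states: each step follows an edge and each test stays at the current state. Its \emph{weight} $g$ is the minimum of $1$ and the degrees of truth of its tests, taken where they are performed. By induction on $\alpha$, $R_\alpha(x,y)$ is the supremum of the weights of the $\alpha$-paths from $x$ to $y$. Hence
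\begin{equation}\label{eq:paths}
|\exists_\alpha\xi|(x)=\sup\,\min(g,|\xi|(y)),\qquad |\forall_\alpha\xi|(x)=\inf\,(g\Rightarrow|\xi|(y)),
\end{equation}
where both range over the $\alpha$-paths from $x$, with weight $g$ and last state $y$. We call the quantity under the supremum or infimum the \emph{value} of the path. It belongs to $V$.

The following examples concern crisp models.

\begin{example}
The degree of truth of $p\land\sneg p$ measures the conflict about $p$. The formula
\[
\neg[a^*](p\land\sneg p)\to\langle a^*\rangle\neg(p\land\sneg p)
\]
says that if iterating $a$ can make the conflict arbitrarily small, then it can remove it. This is valid over $V$ iff $0$ is isolated in $V$. It holds in every finite model.
\end{example}

\begin{example}
Write $\phi\equiv\psi$ for $\Delta(\phi\leftrightarrow\psi)$ and let
\[
\kappa=\langle a\rangle\top\land([a]q\equiv p)\land(\langle a\rangle q\equiv p)\land\neg\Delta(q\to p).
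\]
Under $[a^*]\kappa$, each execution of $a$ copies the degree of $p^+$ to $q^+$ and strictly lowers the degree of $p^+$. So $[a^*]\kappa$ is satisfiable over $V$ iff $V$ is not well-ordered.

The formula $[a^*](\kappa\land(\langle a\rangle p\equiv p))$ is satisfiable over $V$ iff $V$ is uncountable. It forces the reachable degrees of $p^+$ to form a set without isolated points, whose closure is uncountable. Conversely, all but countably many points of $V$ are two-sided condensation points. If there are any, take the pairs $(u,v)$ of such points with $u<v$ as states. Let $p^+$ and $q^+$ have degrees $u$ and $v$ there, and let $a$ lead from $(u,v)$ to all states $(u',u)$.
\end{example}

\section{Certificates}\label{sec:certificates}
In this section we separate the combinatorial part of a model from the choice of degrees. The combinatorial part is a tree that says how certain names for degrees are ordered.

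\begin{definition}
A \emph{plan of width $k$} is a finite or infinite ordered tree with at most $k$ children per node. Each node $t$ carries a linearly ordered set $N_t$ of \emph{names}, taken from a fixed pool of size $k$. Every $N_t$ contains the names $c_0<\dots<c_n$, with $c_0$ least and $c_n$ greatest, and the root has no other names. Each child $t'$ of $t$ is of one of two kinds:
\begin{itemize}
\item a \emph{deletion}, where $N_{t'}$ is a suborder of $N_t$, possibly all of it;
\item an \emph{insertion}, where $N_{t'}$ is obtained by putting one new name $\zeta$ between adjacent names $\mu<\nu$ of $N_t$. An insertion is marked as \emph{plain}, \emph{rising} or \emph{falling}.
\end{itemize}
\end{definition}

\begin{definition}
An \emph{assignment} at $t$ over $V$ is a strictly increasing map $f:N_t\to V$ that preserves the constants. The \emph{realisable} pairs $(t,f)$ form the largest set with the following property. If $(t,f)$ is in the set, $t'$ is a child of $t$ and $\eps>0$, then the set contains a pair $(t',f')$ such that
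\begin{itemize}
\item $f$ and $f'$ agree on $N_t\cap N_{t'}$;
\item $f'(\zeta)>f(\nu)-\eps$ if $t'$ is a rising insertion;
\item $f'(\zeta)<f(\mu)+\eps$ if $t'$ is a falling insertion.
\end{itemize}
The plan is \emph{realisable over $V$} if its root, with its unique assignment, is realisable.
\end{definition}

Several notions below are defined in this way, as the largest relation satisfying certain clauses. A proof \emph{by coinduction} shows that some other relation satisfies the clauses and is therefore included in the largest one.

Fix a formula $\phi$. Let $\Sigma$ consist of both signed versions of each member of its Fischer--Ladner closure, taken for boxes and diamonds as in \cite{Sed16}. The size of $\Sigma$ is linear in the length of $\phi$. A \emph{record} in a linear order with constants is a map $s$ from $\Sigma$ to that order which respects the tables of the connectives and satisfies the following equations, whenever their left-hand sides are defined:
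\begin{align*}
s(\exists_{\alpha\cup\beta}\xi)&=\max(s(\exists_\alpha\xi),s(\exists_\beta\xi)), & s(\exists_{\alpha;\beta}\xi)&=s(\exists_\alpha\exists_\beta\xi),\\
s(\forall_{\alpha\cup\beta}\xi)&=\min(s(\forall_\alpha\xi),s(\forall_\beta\xi)), & s(\forall_{\alpha;\beta}\xi)&=s(\forall_\alpha\forall_\beta\xi),\\
s(\exists_{\alpha^*}\xi)&=\max(s(\xi),s(\exists_\alpha\exists_{\alpha^*}\xi)), & s(\exists_{\chi?}\xi)&=\min(s(\chi^+),s(\xi)),\\
s(\forall_{\alpha^*}\xi)&=\min(s(\xi),s(\forall_\alpha\forall_{\alpha^*}\xi)), & s(\forall_{\chi?}\xi)&=s(\chi^+)\Rightarrow s(\xi).
\end{align*}
We write $s\to_a s'$, and also $s'\to_{\bar a}s$, if all defined instances of
\[
s(\forall_a\xi)\le s'(\xi),\quad s'(\xi)\le s(\exists_a\xi),\quad
s'(\forall_{\bar a}\xi)\le s(\xi),\quad s(\xi)\le s'(\exists_{\bar a}\xi)
\]
hold. A \emph{demand} of $s$ is an existential $\theta\in\Sigma$ with $s(\theta)>c_0$ or a universal $\theta\in\Sigma$ with $s(\theta)<c_n$.

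For each $\theta\in\Sigma$ of the form $\exists_\alpha\xi$ or $\forall_\alpha\xi$, fix a nondeterministic word automaton for $\alpha$ with linearly many states, no empty transitions and initial state $q_\theta$. A \emph{configuration} is either a record $s$, in which case it is \emph{idle}, or a tuple $(s,\theta,q,r)$, in which case it is \emph{busy}. Here $q$ is a state of the automaton for $\theta$ and $r$ is an element of the order, the \emph{threshold}. A busy configuration is \emph{finished} if $q$ is accepting and $s(\xi)\ge r$ (for existential $\theta$) or $s(\xi)\le r$ (for universal $\theta$). It \emph{passes} a test $\chi?$ if $s(\chi^+)\ge r$ (for existential $\theta$) or $s(\chi^+)>r$ (for universal $\theta$).

\begin{definition}
A \emph{certificate} for $\phi$ is a plan of width $k=2|\Sigma|+n+2$ in which certain \emph{main} nodes $t$ carry a configuration in $N_t$. The names at a main node are exactly the constants and the names used by its configuration. From the root and from main nodes, the tree continues by non-branching \emph{links}. A link consists of at most $|\Sigma|$ insertions followed by one deletion, which is the next main node. The configurations at its two ends are compared in the order just before the deletion. We require:
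\begin{enumerate}
\item[(C1)] The root has one link. It ends in an idle $s$ with $s(\phi^+)=c_n$.
\item[(C2)] An idle $s$ has one link for each demand $\theta$, ending in $(s,\theta,q_\theta,r)$. Either $r=s(\theta)$, or $r$ is the only name inserted in the link. In the latter case the insertion is rising with upper neighbour $s(\theta)$ if $\theta$ is existential, and falling with lower neighbour $s(\theta)$ if $\theta$ is universal.
\item[(C3)] A busy $(s,\theta,q,r)$ has a link to the idle $s$. If it is not finished, it has a second link, to some $(s',\theta,q',r)$. The automaton has a transition from $q$ to $q'$, either on a step $d$ with $s\to_d s'$, or on a test that is passed, in which case $s'=s$.
\item[(C4)] All insertions not specified in (C2) are plain.
\item[(C5)] Every infinite branch contains infinitely many idle nodes.
\end{enumerate}
\end{definition}

The definition does not mention a scale. Note also that a demand receives only one witnessing path, although a supremum in \eqref{eq:paths} may need infinitely many. The Shifting Lemma will supply the others.

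\begin{lemma}\label{lem:certificate}
The formula $\phi$ is satisfiable in a crisp model over $V$ iff some certificate for $\phi$ is realisable over $V$.
\end{lemma}
\begin{proof}
\emph{Right to left.} Let $S$ be the set of records $f\circ s$ in $V$, where $(t,f)$ is realisable and $t$ is a main node with record $s$. By (C3), each of them also arises from an idle node. Interpret $a$ by $\to_a$ and read off the degrees of the atoms in $\Sigma$ from the records. We prove $|\theta|(s)=s(\theta)$ for all $s\in S$ and $\theta\in\Sigma$, by induction on the length of $\theta$. Satisfiability then follows from (C1).

Atoms and connectives are immediate. Let $\theta$ be $\exists_\alpha\xi$ or $\forall_\alpha\xi$. The induction hypothesis covers $\xi$ and the tests of $\alpha$. For every $\alpha$-path from $s$ to $s'$ with weight $g$ we have, respectively,
\[
\min(g,s'(\xi))\le s(\exists_\alpha\xi),\qquad \min(g,s(\forall_\alpha\xi))\le s'(\xi).
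\]
These inequalities concern only records, once weights are read off from the records. They follow, for all $\xi$ at once, by induction on the program. One uses the definition of $\to_d$ for steps, the record equations for the other cases, and an inner induction on the number of iterations for a star. By \eqref{eq:paths}, $|\theta|(s)\le s(\theta)$ if $\theta$ is existential and $|\theta|(s)\ge s(\theta)$ if it is universal.

The reverse inequality is trivial unless $\theta$ is a demand of $s$. Suppose that it is, and let $\eps>0$. Start from a realisable pair at an idle node that gives $s$, and follow the link for $\theta$. Realisability provides an assignment under which the threshold $r$ is within $\eps$ of $s(\theta)$. Continue along the second links of (C3), always choosing realisable pairs. The degree $r$ does not change. By (C5) we reach a finished configuration, and the records visited form an $\alpha$-path in $S$. If $\theta$ is existential, its value is at least $r$. If $\theta$ is universal, then $r<1$ by (C2). So the weight exceeds $r$, the final degree of $\xi$ is at most $r$, and the value is at most $r$. Now let $\eps$ tend to $0$.

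\emph{Left to right.} A state $x$ of a crisp model gives the record $s_x(\theta)=|\theta|(x)$, and $R_d(x,y)=1$ implies $s_x\to_d s_y$. We build a tree of configurations in $V$, each attached to a state. We start with the idle record of a state satisfying $\phi$.

Let $\theta$ be an existential demand of an idle $s_x$ and put $v=s_x(\theta)$. Let $u$ be the largest degree below $v$ that is a constant or lies in the range of $s_x$. Take $u'\in(u,v)$ from the Shifting Lemma. By \eqref{eq:paths}, some path for $\theta$ from $x$ has a value $r\in(u',v]$. For a universal demand, the mirror construction gives a path with a value $r\in[v,u')$. In that case $r<1$, so the weight of the path exceeds $r$ and the final degree of $\xi$ is $r$. In both cases we follow the path and an accepting run on its word, with threshold $r$, until the first finished configuration. Each busy configuration also receives its idle successor, attached to the same state, and the construction is repeated there.

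Now turn each edge of this tree into a link. Insert names for the new degrees one at a time, and then delete the names that are no longer needed. Mark the insertions as (C2) and (C4) prescribe. This yields a certificate, together with an assignment $f_t$ at each node $t$.

We show by coinduction that $(t,h_0\circ f_t)$ is realisable for every node $t$ and every embedding $h_0:V\to V$ that fixes the constants. For a deletion or plain insertion $t'$, use $h_0\circ f_{t'}$. Suppose that $t'$ is a rising insertion, with $u<u'<r<v$ as above. The Shifting Lemma gives embeddings $h$ that fix the range of $f_t$ pointwise and move $r$ arbitrarily close to $v$. The assignment $h_0\circ h\circ f_{t'}$ extends $h_0\circ f_t$. Since $h_0$ is continuous, its new degree $h_0(h(r))$ can be made arbitrarily close to $h_0(v)$. Falling insertions are symmetric.
\end{proof}

\section{Patterns}\label{sec:patterns}
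Realisability is a condition on up to $k$ degrees at a time, and $k$ grows with the formula. We now reduce it to conditions on single intervals, written in a language that does not depend on $k$. By an \emph{interval} we mean a non-empty bounded open interval of $\RR$.

\begin{definition}\label{def:pattern}
A \emph{pattern} is a finite or infinite term built from a nullary symbol $\one$, a binary symbol $\sqcap$ and a $7$-ary symbol $\spl$ (`split'). For an interval $J=(u,v)$, a point $e\in J$ and $\delta>0$, put
\begin{gather*}
J_1=(u,e),\quad J_2=(u,e+\delta),\quad J_3=(e,v),\quad J_4=(e-\delta,v),\\
J_5=(e-\delta,e),\quad J_6=(e,e+\delta),\quad J_7=(e-\delta,e+\delta).
\end{gather*}
Given $V$, let $\Vdash$ be the largest relation between intervals and patterns such that
\begin{itemize}
\item if $J\Vdash U_1\sqcap U_2$, then $J\Vdash U_1$ and $J\Vdash U_2$;
\item if $J\Vdash\spl(U_1,\dots,U_7)$, then there is a \emph{witness} $e\in V\cap J$ such that $J_i\Vdash U_i$ for all $i$ and all $\delta>0$.
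\end{itemize}
\end{definition}

In particular, $J\Vdash\one$ always holds. Every pattern counts as a subpattern of itself.

\begin{lemma}\label{lem:basic}
For every scale $V$:
\begin{enumerate}
\item[(i)] If $J\Vdash U$ and some embedding $h:V\to V$ maps $V\cap J$ into $J'$, then $J'\Vdash U$. In particular, this holds if $J\subseteq J'$.
\item[(ii)] If $J\Vdash U$, then $J\Vdash W$ for every subpattern $W$ of $U$.
\item[(iii)] For each real $v$ there is $\eta(v)>0$ such that, for all $U$ and $v'\ge v$, the truth of $(v-\eps,v')\Vdash U$ is independent of $\eps\in(0,\eta(v)]$, and likewise for $(v',v+\eps)\Vdash U$ with $v'\le v$.
\item[(iv)] If $V\cap J$ is uncountable, then $J\Vdash U$ for all $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We use coinduction, replacing a witness $e$ by $h(e)$. Given $\delta'>0$, continuity provides $\delta>0$ such that $h$ maps each $V\cap J_i$, formed with $e$ and $\delta$, into $J'_i$, formed with $h(e)$ and $\delta'$.

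(ii) For small $\delta$, all $J_i$ are contained in $J$. So (i) gives the claim for immediate subpatterns, and we iterate.

(iii) Apply the Shifting Lemma to $v-1<v$. If $\eps,\eps'\le v-u'$, it gives an embedding that maps $V\cap(v-\eps,v')$ into $(v-\eps',v')$, for every $v'\ge v$. Now use (i). Treat the right side in the same way and let $\eta(v)$ be the smaller of the two bounds.

(iv) We use coinduction. Take a two-sided condensation point of $V\cap J$ as the witness. Then every $V\cap J_i$ is uncountable.
\end{proof}

To describe the intervals determined by names, we replace each element $\mu$ of a linear order by three consecutive \emph{ends} $\mu^-<\mu<\mu^+$, said to be \emph{based} at $\mu$. The \emph{left ends} are those of the forms $\mu^-$ and $\mu$. The \emph{right ends} are those of the forms $\mu$ and $\mu^+$. A \emph{window} is a pair $(\ell,m)$ of a left end and a right end with $\ell<m$.

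The \emph{$\eps$-instance} of a window over $\RR$ is the interval obtained by reading $v^\pm$ as $v\pm\eps$. For such a window $w$, we write $w\Vdash U$ if $J\Vdash U$ for all its instances $J$. An assignment $f$ at $t$ sends each window $w$ over $N_t$ to a window $f(w)$ over $\RR$.

\begin{definition}\label{def:Ut}
Fix a plan. Suppose that a child $t'$ of $t$ inserts $\zeta$ between $\mu$ and $\nu$. Let $L_{t'}$ consist of the left ends based at names $\le\mu$, together with $\nu^-$ if the insertion is rising. Let $M_{t'}$ consist of the right ends based at names $\ge\nu$, together with $\mu^+$ if it is falling.

For each node $t$ and window $w=(\ell,m)$ over $N_t$, put
\[
U_t(w)=C_1\sqcap(C_2\sqcap\dots\sqcap(C_j\sqcap\one)\dots).
\]
The list $C_1,\dots,C_j$ contains the following entries for each child $t'$ of $t$:
\begin{enumerate}
\item[(a)] $U_{t'}(w)$, if $w$ is also a window over $N_{t'}$;
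\item[(b)] if $t'$ inserts $\zeta$ and $w\in L_{t'}\times M_{t'}$, the pattern
\begin{align*}
\spl\big(&U_{t'}(\ell,\zeta),\,U_{t'}(\ell,\zeta^+),\,U_{t'}(\zeta,m),\,U_{t'}(\zeta^-,m),\\
&U_{t'}(\zeta^-,\zeta),\,U_{t'}(\zeta,\zeta^+),\,U_{t'}(\zeta^-,\zeta^+)\big).
\end{align*}
\end{enumerate}
In (b), $U_{t'}$ of a pair that is not a window means $\one$. This occurs only if $\ell=\nu^-$ or $m=\mu^+$.
\end{definition}

Every recursive call lies below a function symbol, so these equations determine unique patterns. Every pair in $L_{t'}\times M_{t'}$ is a window over $N_t$.

The next lemma is related to the familiar fact that constraints preserved by a majority operation, here the median, are determined by their binary projections \cite{BP}.

\begin{lemma}[Window Lemma]\label{lem:window}
A pair $(t,f)$ is realisable iff $f(w)\Vdash U_t(w)$ for all windows $w$ over $N_t$.
\end{lemma}
\begin{proof}
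Both directions are by coinduction.

\emph{Left to right.} Relate every interval to $\one$. Whenever $(t,f)$ is realisable and $J$ contains an instance of $f(w)$, relate $J$ to $U_t(w)$, to the entries $C_i$ and to the conjunctions of the final segments of their list. An entry of kind (a) is again of the form $U_{t'}(w)$, and there is a realisable $(t',f')$ with $f'(w)=f(w)$. So only the split clause for entries of kind (b) needs checking.

Suppose that $J$ contains the $\eps$-instance of $f(w)$. Choose a realisable $(t',f')$ for this $\eps$ and put $e=f'(\zeta)$. By the definition of $L_{t'}$ and $M_{t'}$, the point $e$ lies in that instance. Let $\delta>0$. The $i$-th argument of the split is either $\one$ or $U_{t'}(w_i)$ for a window $w_i$. In the latter case $J_i$ contains the $\min(\eps,\delta)$-instance of $f'(w_i)$. In both cases $J_i$ is related to the argument.

\emph{Right to left.} Suppose that $(t,f)$ satisfies the condition, $t'$ is a child of $t$ and $\eps>0$. We find a suitable $(t',f')$ that satisfies the condition too. For a deletion, restrict $f$ and use the entries (a).

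Let $t'$ insert $\zeta$ between $\mu$ and $\nu$. We may assume that $\eps\le\eta(v)$ for all $v$ in the range of $f$. For $\ell\in L_{t'}$ and $m\in M_{t'}$, write $(u_\ell,v_m)$ for the $\eps$-instance of $f(\ell,m)$. The number $u_\ell$ depends only on $\ell$, and $v_m$ only on $m$. Consider the requirements on a witness $e$ for the entry (b) in this interval.
\begin{itemize}
\item The requirements on $J_5,J_6,J_7$ depend on neither $\ell$ nor $m$. Let $G$ be the set of $e\in V$ that meet them for all $\delta$.
\item The requirements on $J_1,J_2$ depend only on $\ell$. Let $A_\ell$ be the set of $e\in G$ with $e>u_\ell$ that meet them for all $\delta$.
\item The requirements on $J_3,J_4$ depend only on $m$. Let $B_m$ be the set of $e\in G$ with $e<v_m$ that meet them for all $\delta$.
\end{itemize}
By assumption, $A_\ell\cap B_m\neq\emptyset$ for all $\ell$ and $m$. By Lemma \ref{lem:basic}(i), each $A_\ell$ is upward closed in $G$ and each $B_m$ is downward closed in $G$. So both finite families are chains under inclusion. The smallest $A_\ell$ meets the smallest $B_m$, and hence some $e$ lies in all these sets.

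Put $f'=f\cup\{\zeta\mapsto e\}$. Since $\mu\in L_{t'}$ and $\nu\in M_{t'}$, we have $f(\mu)<e<f(\nu)$. If the insertion is rising, then $\nu^-\in L_{t'}$, so $e>f(\nu)-\eps$. The falling case is symmetric.

It remains to check the windows over $N_{t'}$. Those with no end based at $\zeta$ are covered by (a). Those with both ends based at $\zeta$ are covered by $e\in G$. For the others, membership in $A_\ell$ or $B_m$ gives the required pattern when the old end is read with our $\eps$ and the end at $\zeta$ with any $\delta$. By Lemma \ref{lem:basic}(i) and (iii), $\eps$ can then be replaced by any positive number.
\end{proof}

We compare patterns by a relation that does not refer to any scale.

\begin{definition}
Let $\preceq$ be the largest relation on patterns such that, if $U\preceq U'$ and $U\neq\one$, then $U'$ has a subpattern $W$ with the same root symbol as $U$ whose arguments satisfy $U_i\preceq W_i$ for all $i$.
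\end{definition}

\begin{lemma}\label{lem:down}
If $U\preceq U'$ and $J\Vdash U'$, then $J\Vdash U$.
\end{lemma}
\begin{proof}
We use coinduction on the pairs $(J,U)$ for which such a $U'$ exists. Let $U\ne\one$ and take $W$ as in the definition. By Lemma \ref{lem:basic}(ii), $J\Vdash W$. Since $U_i\preceq W_i$, the clause for $W$ yields the clause for $U$, with the same witness in the case of a split.
\end{proof}

A labelled tree, and in particular a pattern, plan or certificate, is \emph{regular} if it has only finitely many distinct subtrees. Regular trees are represented by finite graphs. A subpattern $W$ of a regular pattern $U$ is \emph{recurrent} in $U$ if $U$ is a subpattern of $W$, and \emph{lower} otherwise. A lower subpattern has fewer distinct subpatterns than $U$.

\begin{lemma}\label{lem:wqo}
The relation $\preceq$ is a quasi-order, and it is a wqo on the regular patterns.
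\end{lemma}
\begin{proof}
See Appendix \ref{app:wqo}.
\end{proof}

\section{Decidability and complexity}\label{sec:complexity}
The windows at the root of a plan are those over $\{c_0,\dots,c_n\}$. Their number does not depend on the width of the plan. This allows us to use the same obstructions for all formulas.

\begin{definition}
A \emph{profile} is a tuple $(F_w)_w$ of patterns indexed by the windows over the constants. It is \emph{regular} if all its components are. It \emph{holds} in a scale $V$ if $w\Vdash F_w$ for every $w$, with the constants interpreted in $V$. Profiles are ordered componentwise by $\preceq$. The profile of a plan with root $t$ is $(U_t(w))_w$. The plan \emph{avoids} a set $\F$ of profiles if its profile lies above no member of $\F$.
\end{definition}

By the Window Lemma, a plan is realisable over $V$ iff its profile holds in $V$. By Lemma \ref{lem:down}, the profiles that hold in $V$ are closed downwards. The pattern $U_t(w)$ depends only on $w$ and the subtree at $t$. So a regular plan has a regular profile, which can be computed from it. Regular profiles form a wqo by Lemma \ref{lem:wqo}.

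We use two standard facts about automata on infinite trees \cite{MS,GTW}. First, an alternating parity automaton with $j$ states has an equivalent nondeterministic parity automaton with $2^{\mathrm{poly}(j)}$ states and $\mathrm{poly}(j)$ priorities. For $k$-ary trees, it can be constructed in time polynomial in the size of the given automaton, the size of the alphabet and $2^{\mathrm{poly}(j,k)}$. Second, emptiness of a nondeterministic parity automaton of size $N$ with $j$ priorities is decidable in time $N^{O(j)}$. If its language is non-empty, a regular member can be computed.

\begin{lemma}\label{lem:automaton}
Given $\phi$ and a finite set $\F$ of regular profiles, one can decide whether some certificate for $\phi$ avoids $\F$. If so, a regular such certificate exists and can be computed. For fixed $\F$, the decision takes time exponential in a polynomial in the length of $\phi$.
\end{lemma}
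\begin{proof}
Pad certificates to full $k$-ary trees. Label each node by its own order, kind and configuration, and by those of its children. The alphabet has size $2^{\mathrm{poly}(|\phi|)}$. A safety automaton with $2^{\mathrm{poly}(|\phi|)}$ states checks that the labels are consistent and that all conditions on certificates except (C5) hold. It needs to remember only the parent's label, the last main configuration, the purpose of the current link and the position in that link. Condition (C5) is checked by a universal B\"uchi automaton with a constant number of states.

The relation $F\preceq U$ is described by a game on pairs $(F',W)$ of subpatterns, starting at $(F,U)$. If $F'=\one$, Prover wins. Otherwise she may \emph{skip}, replacing $W$ by one of its arguments. If the root symbols agree, she may instead \emph{match}. Her opponent then chooses $i$, and play continues at $(F'_i,W_i)$. Prover loses if she cannot move, and she wins an infinite play iff it contains infinitely many matches. The pairs from which she wins satisfy the clause defining $\preceq$. Conversely, that clause gives her a winning strategy from every pair in $\preceq$.

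Let $U$ be a component of the profile of the input tree. A position in $U$ other than $\one$ is described by a node $t$, a window $w$ over $N_t$, and an entry or final segment of the list defining $U_t(w)$. There are $O(k^3)$ descriptions per node. The moves from them are determined by the label of $t$. They either proceed within the same finite list, reach $\one$, or pass to a child of $t$. Hence, for regular $F$, an alternating B\"uchi automaton checks $F\preceq U$ with $O(k^3)$ states per subpattern of $F$.

Avoiding $\F$ is a Boolean combination of these conditions. Alternating automata are complemented by dualisation. So avoidance and (C5) together are checked by an alternating parity automaton with polynomially many states. Make it nondeterministic, take the product with the safety automaton, and test for emptiness.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\K$ be any fixed non-empty class of scales. The satisfiability and validity problems of $\BPDL(\K)$ are $\EXP$-complete. The same holds for their crisp versions.
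\end{theorem}
\begin{proof}
A formula $\phi$ is valid iff $\neg\Delta\phi$ is unsatisfiable. By this and Lemma \ref{lem:crisp}, it suffices to prove the upper bound for crisp satisfiability.

Consider the regular profiles that hold in no member of $\K$. Since regular profiles form a wqo, there is a finite set $\F_\K$ of such profiles with the property that every such profile lies above a member of $\F_\K$. This set does not depend on $\phi$. We claim that $\phi$ is satisfiable in a crisp model over $\K$ iff some certificate for $\phi$ avoids $\F_\K$. Lemma \ref{lem:automaton} then gives the upper bound.

Suppose that $\phi$ is satisfiable in a crisp model over $V\in\K$. By Lemmas \ref{lem:certificate} and \ref{lem:window}, the profile of some certificate holds in $V$. So does every profile below it, and hence the certificate avoids $\F_\K$.

Conversely, suppose that some certificate avoids $\F_\K$. By Lemma \ref{lem:automaton}, a regular one does. Its profile is regular and lies above no member of $\F_\K$, so it holds in some $V\in\K$. By Lemmas \ref{lem:window} and \ref{lem:certificate}, $\phi$ is satisfiable in a crisp model over $V$.

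For the lower bounds, take a $\PDL$ formula written with $\neg$, $\land$ and diamonds. Put $\neg\neg$ in front of every atom and every diamond, including those inside tests. In any model, the translation of a formula has degree of truth $0$ or $1$. By induction, this is its classical value in the Kripke model in which an atom is true, or an edge is present, iff the corresponding degree is positive. Every Kripke model arises in this way from a crisp model over any scale. So the translation preserves and reflects satisfiability and validity, which are $\EXP$-hard for $\PDL$ \cite{FL,HKT}.
\end{proof}

The theorem applies to each single scale. It also applies, for example, to the classes of all finite scales, all well-ordered scales and all countable scales.

\section{Correspondence}\label{sec:correspondence}
We now fix the formula and let the scale vary. The \emph{perfect kernel} $P$ of a scale $V$ is its largest closed subset without isolated points. An interval $J$ meets $P$ iff $V\cap J$ is uncountable. Let $\mathfrak{R}_V$ be the structure $(\RR,<,V,P,c_0,\dots,c_n)$, with $V$ and $P$ as unary predicates.

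\begin{lemma}\label{lem:definable}
From a regular pattern $U$ one can compute a first-order formula that defines $\{(u,v)\mid u<v,\ (u,v)\Vdash U\}$ in $\mathfrak{R}_V$, for every scale $V$.
\end{lemma}
\begin{proof}
We use induction on the number of distinct subpatterns, so formulas for the lower subpatterns are available. By Lemma \ref{lem:basic}(ii), all recurrent subpatterns hold at the same intervals. Call these intervals \emph{good}. If no recurrent subpattern is a split, then $J$ is good iff all lower subpatterns hold at $J$, by Lemma \ref{lem:basic}(ii) and coinduction. So assume that some recurrent subpattern is a split. Then every good interval meets $V$.

Let $w$ be a window over $\RR$. Say that an interval \emph{covers} $w$ if it contains an instance of $w$. Call $w$ \emph{self-supporting} if every interval covering $w$ satisfies the clause of Definition \ref{def:pattern} for every recurrent subpattern, under the following reading. For a lower argument $W$, the statement $I\Vdash W$ keeps its meaning. For a recurrent argument, it is replaced by `$I$ covers $w$'.

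Both readings are preserved when intervals are enlarged. Thus quantification over $\delta>0$ can be replaced by quantification over points to the left and right of $e$. It follows that, for each of the four shapes of a window, being self-supporting is a first-order property of its base points. It now suffices to prove:
\begin{equation}\label{eq:good}
J\text{ is good}\iff J\text{ meets }P\text{ or covers a self-supporting window.}
\end{equation}
The direction from right to left follows from Lemma \ref{lem:basic}(iv) and coinduction. For the converse, let $J$ be good, with $V\cap J$ countable.

There is a good $J'\subseteq J$ that does not contain two good intervals with disjoint closures. Otherwise we could build a binary tree of nested good intervals in which siblings have disjoint closures. By compactness, each branch would give a point of $V$ in the closure of $J$, and there would be uncountably many such points.

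Order windows by inclusion, that is, $(\ell,m)\subseteq(\ell',m')$ iff $\ell'\le\ell$ and $m\le m'$. Consider the windows included in $J'$ all of whose instances are good. One of them is $J'$ itself. A chain of them has a lower bound of the same kind. As its left end, take the largest left end in the chain if there is one, and otherwise $u^-$, where $u$ is the supremum of the base points of the left ends. Choose the right end symmetrically. The result is a window, and each of its instances contains an instance of a member of the chain. By Zorn's Lemma there is a minimal such window $w$, with base points $u\le v$.

We show that $w$ is self-supporting. It is enough to check the clauses at the $\eps$-instance $I$ of $w$, where $\eps\le\min(\eta(u),\eta(v))$ is so small that $I\subseteq J'$. Since $I$ is good and covers $w$, the clause for $\sqcap$ holds. For a recurrent split, take a witness $e\in I$ in the original sense, with intervals $I_1,\dots,I_7$. We must show that $I_i$ covers $w$, for all $\delta$, whenever the $i$-th argument is recurrent. For such $i$, we know that $I_i$ is good for all $\delta$.

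Suppose first that $u\le e\le v$. Then $I_i$ corresponds to a window $w_i\subseteq w$ whose ends are among those of $w$ and $e^-,e,e^+$. By Lemma \ref{lem:basic}(i) and (iii), all instances of $w_i$ are good. Minimality gives $w_i=w$, so $I_i$ covers $w$.

Suppose next that $e<u$. Then $I_3$ and $I_4$ cover $w$. For any other $i$ and small $\delta$, the interval $I_i$ lies in $J'$ and its closure is disjoint from that of a small instance of $w$. By the choice of $J'$, it is not good, so the $i$-th argument is not recurrent. The case $e>v$ is symmetric. This proves \eqref{eq:good}.
\end{proof}

\begin{theorem}\label{thm:correspondence}
From a formula $\phi$ one can compute a first-order sentence $\sigma_\phi$ such that, for every scale $V$, $\phi$ is satisfiable over $V$ iff $\mathfrak{R}_V\models\sigma_\phi$. The same holds for validity, and for the crisp versions of both notions.
\end{theorem}
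\begin{proof}
As before, it suffices to treat crisp satisfiability. Start with $\F=\emptyset$. As long as some certificate for $\phi$ avoids $\F$, use Lemma \ref{lem:automaton} to compute a regular one, and add its profile to $\F$. The profiles added form a bad sequence, so the procedure terminates.

At the end, each member of $\F$ is the profile of a certificate, and the profile of each certificate lies above a member of $\F$. By Lemmas \ref{lem:certificate}, \ref{lem:window} and \ref{lem:down}, $\phi$ is satisfiable in a crisp model over $V$ iff some member of $\F$ holds in $V$. Now $w\Vdash U$ iff $J\Vdash U$ for every interval $J$ covering $w$. So Lemma \ref{lem:definable} turns this condition into a first-order sentence.
\end{proof}

\begin{corollary}
It is decidable, given $\phi$ and $\psi$, whether $\psi$ is valid over every scale over which $\phi$ is valid.
\end{corollary}
\begin{proof}
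Rabin \cite{Rabin} proved that the theory of the real order with quantification over points and closed sets is decidable. Being a scale and being its perfect kernel are expressible in this theory, with any two points $c_0<c_n$ in the roles of $0$ and $1$. By Theorem \ref{thm:correspondence}, so is the question.
\end{proof}

\section{Conclusion}
The decidability of $\BPDL$ does not depend on there being finitely many truth values. Under G\"odel semantics with finitely many order-based connectives, every non-empty class of closed sets of degrees gives an $\EXP$-complete logic. Moreover, what a formula says about the set of degrees can be computed as a first-order condition on that set and its perfect kernel.

Three questions remain. The first is for which $\K$ the logic $\BPDL(\K)$ has a finite Hilbert-style axiomatisation. The second is how to compute the obstructions $\F_\K$ from a suitable presentation of $\K$. The third is the cost of the translation in Theorem \ref{thm:correspondence}, for which we have proved termination but no explicit bound.

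\appendix
\section{Proof of the Shifting Lemma}\label{app:shift}
We first note that \emph{all} compact subsets of $\RR$ are well-quasi-ordered by embeddability. It suffices to check this within each of three classes.
\begin{itemize}
\item For the countable sets, it is Theorem \ref{thm:bgp}.
\item The sets that contain an interval embed into each other by affine maps.
\item The uncountable nowhere dense sets also embed into each other. Such a set contains a Cantor set (a non-empty, perfect, nowhere dense compact set), namely its perfect kernel. It is also contained in one, obtained by placing in the closure of each bounded gap a Cantor set that includes both endpoints. Any two Cantor sets are order-isomorphic, and an order isomorphism between compact sets of reals is continuous.
\end{itemize}

Now let $u<v$. Suppose that $[u'',v]\subseteq V$ for some $u''\in(u,v)$. Choose any $u'\in(u'',v)$. Given $\eps$, take a piecewise linear increasing bijection of $[u'',v]$ that sends $u'$ above $v-\eps$, and extend it by the identity.

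Otherwise, since $V$ is closed, there are points $u<u_0<u_1<\cdots$ outside $V$ that converge to $v$. The sets $K_i=V\cap[u_i,u_{i+1}]$ are compact, possibly empty, and open in $V$. We argue as in \cite[Theorem 18]{BGP}. If infinitely many $K_i$ embedded into only finitely many $K_j$, we could extract a bad subsequence. So there is $N$ such that each $K_i$ with $i\ge N$ embeds into infinitely many $K_j$. Put $u'=u_N$.

Given $\eps$, choose indices $N\le j_N<j_{N+1}<\cdots$ with $u_{j_N}>v-\eps$ and embeddings $K_i\to K_{j_i}$ for $i\ge N$. Let $h$ be the union of these embeddings and the identity on $V\setminus(u',v)$. It is strictly increasing. It is continuous at every point other than $v$ because the cut points $u_i$ lie outside $V$. If $v\in V$, it is continuous at $v$ because $u_{j_i}$ converges to $v$. Finally, $h$ maps $V\cap(u',v)$ into $(v-\eps,v)$. The mirror statement follows by reflection. $\qed$

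\section{Proof of Lemma \ref{lem:wqo}}\label{app:wqo}
\emph{Quasi-order.} Reflexivity is immediate by coinduction. By definition, $U\preceq U'$ remains true if $U'$ is replaced by a pattern that has $U'$ as a subpattern. It follows, by induction on depth, that $U\preceq U'$ implies $W\preceq U'$ for every subpattern $W$ of $U$.

Let $U\preceq U'\preceq U''$ and $U\neq\one$. Take a subpattern $W$ of $U'$ with the root symbol of $U$ and with $U_i\preceq W_i$. Since $W\preceq U''$, there is a subpattern $W'$ of $U''$ with the same root symbol and with $W_i\preceq W'_i$. So the composition of $\preceq$ with itself satisfies the defining clause, which proves transitivity.

\medskip\noindent
\emph{No bad sequences.} We use the minimal bad sequence argument of Nash-Williams \cite{NW}. Suppose that there is an infinite bad sequence of regular patterns. Choose one, $U^0,U^1,\dots$, such that each $U^i$ has the least possible number of distinct subpatterns, given $U^0,\dots,U^{i-1}$. No $U^i$ is $\one$, and so $\one$ is recurrent in none of them.

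Let $Q$ be the set of all lower subpatterns of the $U^i$. We claim that $Q$ is a wqo. Otherwise it contains a bad sequence $W^0,W^1,\dots$, with $W^j$ lower in $U^{i_j}$. After dropping an initial segment, we may assume that $i_0$ is the least of the $i_j$. Then
\[
U^0,\dots,U^{i_0-1},W^0,W^1,\dots
\]
is bad, since $U^i\preceq W^j$ with $i<i_0$ would imply $U^i\preceq U^{i_j}$. This contradicts the choice of $U^{i_0}$.

The \emph{sketch} of a recurrent subpattern of $U^i$ is its root symbol together with its list of arguments, in which every recurrent argument is replaced by a new symbol $\bullet$. Compare sketches with the same root symbol componentwise, using $\preceq$ on $Q$ and making $\bullet$ comparable only with itself. This is a wqo. Each $U^i$ has finitely many sketches. By Higman's Lemma \cite{Higman}, there are $i<j$ such that every sketch of $U^i$ lies below a sketch of $U^j$.

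Add to $\preceq$ all pairs $(W,W')$ with $W$ recurrent in $U^i$ and $W'$ recurrent in $U^j$. We check that the enlarged relation satisfies the defining clause. Given such a pair, take $W''$ recurrent in $U^j$ whose sketch lies above that of $W$. Then $W''$ is a subpattern of $U^j$, and hence of $W'$. It has the same root symbol as $W$. Corresponding arguments of $W$ and $W''$ are either both recurrent, or both lower and related by $\preceq$. So the clause holds. By coinduction $U^i\preceq U^j$, which contradicts badness. $\qed$

\end{document}
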